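# Optimal Precision of Hierarchical Control under Repeated Jumps of the Abstract Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** General approximate alternating simulation (gAAS) relations let an abstract input slew and jump while the concrete actuator stays bounded. This paper determines how much of this can be tolerated. The abstract input is scalar, has no amplitude bound, and has variation at most $\sigma+\rho T$ on every interval of length $T$. The concrete system is the abstract system behind an actuator with rate limit $b>\rho$.

For a double integrator abstracted by a single integrator, we find the optimal precision of causal interfaces exactly. It equals $\sigma^2/(2(b-\rho))$ if and only if $b\ge3\rho$. Otherwise it is larger by a factor that is determined by a scalar differential equation and tends to $2$ as $b\downarrow\rho$. In that limit, the optimal precision of linear interfaces, including dynamic and time-varying ones, is asymptotic to $\frac{27}{16}\sigma^2\rho^2/(b-\rho)^3$.

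More generally, suppose the abstract transfer function is scalar, does not vanish at the origin, and is stable except for a pole of order $k\ge0$ there. Then the two optimal precisions have orders $(b-\rho)^{-k}$ and $(b-\rho)^{-2k-1}$.

## 1. Introduction

In hierarchical control, a controller is designed for a simple *abstract system*. An *interface* then turns its commands into inputs for the *concrete system*, and a simulation relation certifies that the two outputs stay within a precision $\varepsilon$. When the concrete actuator is bounded, the attainable precision depends on how abruptly the abstract input may change.

Girard and Pappas (2009) constructed linear interfaces and quadratic simulation functions for abstract inputs of bounded amplitude. Zhong et al. (2024) introduced the gAAS relation, which includes the abstract input in the relation. Huang et al. (2026) extended it to continuous time. For a linear interface subject to an actuator bound, they gave sufficient conditions on the slew rate and on the jumps of the abstract input. Kurtz et al. (2020) gave related upper bounds for impulsive disturbances separated by a dwell time. These results do not say how large the jumps could be under a better interface.

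Optimal tracking errors are values of differential games, which are usually computed numerically (Chen et al., 2021). It is also known that nonlinear controllers can outperform linear ones in peak-to-peak problems (Stoorvogel, 1995), and that deliberate saturation helps to reject disturbances (Saberi et al., 1996). To our knowledge, neither the value of the game nor the cost of linearity has been determined for inputs that both slew and jump repeatedly.

This paper addresses both questions for scalar abstract inputs with jump allowance $\sigma$, sustained variation rate $\rho$ and unrestricted amplitude. The contributions are the following.

(i) For the double integrator benchmark of Huang et al., we determine the optimal precision of causal interfaces for all $\sigma>0$ and $b>\rho>0$. Repeated jumps cost no more than one jump followed by a ramp exactly when $b\ge3\rho$ (Theorem 3.1).

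(ii) For scalar linear abstractions that are stable except for $k$ integrators and have no zero at the origin, we find the order of the optimal precision as $b\downarrow\rho$. Restricting to linear interfaces loses a factor of order $(b-\rho)^{-k-1}$ (Theorem 4.2). On the benchmark, we also find the leading constant (Corollary 4.3).

Thus the interface structure of Huang et al. has the best order among linear interfaces, while adding one saturation improves on it by an unbounded factor. We also show that their jump condition has to be strengthened when jumps recur.

Section 2 formulates the problem. Section 3 solves the benchmark, and Section 4 treats linear interfaces. Section 5 revisits the case study of Huang et al., and Section 6 concludes.

## 2. Preliminary and problem formulation

### 2.1 Notations

We write $x_+=\max\{x,0\}$, and $\operatorname{sat}$ for the projection onto $[-1,1]$. All signals vanish for $t<0$. The $L^1$ and $L^\infty$ norms are $\|\cdot\|_1$ and $\|\cdot\|_\infty$, and $\mathcal L$ is the Laplace transform. For a signal $\hat u$ of locally bounded variation, $|d\hat u|$ is its total variation measure, which counts both slewing and jumps.

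### 2.2 Preliminary

The abstract and concrete systems are

$$
\hat\Sigma:\ \begin{cases}\dot{\hat x}=\hat A\hat x+\hat B\hat u,\\ \hat y=\hat C\hat x,\end{cases}
\qquad
\Sigma:\ \begin{cases}\dot\xi=\hat A\xi+\hat Bv,\quad \dot v=u,\quad |u|\le b,\\ y=\hat C\xi.\end{cases}
\tag{2.1}
$$

Inputs and outputs are scalar, and both systems start at rest. Let $H(s)=\hat C(sI-\hat A)^{-1}\hat B$. The output error $e=y-\hat y$ is the response of $H$ to $z=v-\hat u$. The *benchmark* is $H(s)=1/s$, which is Example 1 of Huang et al. (2026).

For (2.1), their matching equations hold exactly with $P=[I;0]$, $S=[0;1]$ and $Q=R=0$. Their interface is then

$$
u=K\,[\xi-\hat x;\ v-\hat u].\tag{2.2}
$$

**Definition 2.1.** For $\sigma,\rho>0$, the class $\mathcal U(\sigma,\rho)$ consists of the right-continuous signals $\hat u$ such that

$$
|d\hat u|([t_1,t_2])\le\sigma+\rho(t_2-t_1)\qquad\text{for all }t_1\le t_2 .
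$$

This is the burstiness constraint of Cruz (1991), applied to the variation of $\hat u$. For instance, an input with slew rate at most $\rho_0$ and jumps of size at most $\sigma$, spaced at least $T$ apart, belongs to $\mathcal U(\sigma,\rho_0+\sigma/T)$.

**Definition 2.2.** An *interface* assigns to each $\hat u\in\mathcal U(\sigma,\rho)$ a $b$-Lipschitz signal $v$. It must be causal: inputs that agree before time $t$ produce signals $v$ that agree up to time $t$. Its *precision* is $\sup_{\hat u}\|y-\hat y\|_\infty$. It is *linear* if it is the restriction of a linear map. We denote by $\varepsilon^*$ the infimum of the precision over all interfaces, and by $\varepsilon^*_{\rm lin}$ the infimum over linear ones.

A gAAS relation (Huang et al., 2026, Definition 3.1) is a set of triples (concrete state, abstract state, abstract input). The outputs are $\varepsilon$-close on this set, and from each triple some pair of inputs keeps the systems in it. The triples visited under an interface of precision $\varepsilon$ form such a set. That definition asks for only one abstract input, so a meaningful lower bound must specify the class of inputs to be served. This is the role of Definition 2.1.

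Starting at rest costs nothing. If an interface starts $\Sigma$ from another fixed state, then half the difference of its responses to $\hat u$ and $-\hat u$ starts at rest and obeys the same bounds.

### 2.3 Motivation and problem formulation

**Example 1.** The case study of Huang et al. uses the benchmark with $\varepsilon=0.5$ and $b=0.569$. Its simulation function $V_g$ decays at rate $\alpha=0.25$, and a jump of size $\delta$ increases it by at most $\bar r_3|\delta|$, where $\bar r_3=2.0558$. For zero initial error and a piecewise constant input, the condition of their Corollary 4.3 reduces to $\bar r_3|\delta|\le0.5$ for each jump.

Four jumps of size $0.24$, at times $0.01$, $0.02$, $0.03$ and $0.04$, satisfy this condition. However,

$$
\hat y(1.5)\ge0.96\cdot1.46>1.4,\qquad y(1.5)\le\tfrac12\cdot0.569\cdot1.5^2<0.65 .
$$

So no concrete input keeps the error below $0.5$. The condition is sound for a single jump, but it does not account for earlier ones.

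The estimate that does account for them is $V_g\le\bar r_3J$, where

$$
J(t)=\int_{[0,t]}\exp(-\alpha(t-\tau))\,|d\hat u|(\tau)=\int_0^\infty\alpha\exp(-\alpha x)\,|d\hat u|([t-x,t])\,dx .
$$

For every $\alpha>0$, the second expression shows that

$$
\hat u\in\mathcal U(\sigma,\rho)\quad\Longrightarrow\quad J\le\sigma+\rho/\alpha.\tag{2.3}
$$

Conversely, $J\le\bar J$ implies $\hat u\in\mathcal U(\bar J,\alpha\bar J)$, because $|d\hat u|=dJ+\alpha J\,dt$. Hence, up to a factor of two, the corrected condition describes a class of the form in Definition 2.1.

Our problem is to determine $\varepsilon^*$ and $\varepsilon^*_{\rm lin}$. Throughout, we assume that the actuator margin

$$
\Delta:=b-\rho
$$

is positive.

## 3. Exact precision for the double integrator

In this section $H(s)=1/s$ and $a=\Delta/\rho$. We first define the constant that appears in the answer.

For $\zeta\in[0,1]$, put $\beta=1-\zeta$, and let $p$ solve

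$$
p'(q)=-1-\frac{a\,p(q)}{p(q)+q},\qquad p(1)=\zeta,\qquad q\in[0,1].\tag{3.1}
$$

Integrating backwards from $q=1$ gives $1\le-p'\le1+a$, and hence $p\ge\zeta+1-q$. So the solution exists on $[0,1]$ and depends continuously on $\zeta$. Define

$$
L(q,\theta)=\frac a2\theta^2+\int_0^\theta(q-\tau)_+\,d\tau,
$$

$$
G_0(q)=\frac\zeta a+\max_{\theta\ge0}\big[\beta\theta-L(q,\theta)\big],\qquad G_1(q)=\frac\zeta a+\int_q^1p(\tau)\,d\tau .
$$

Let $\zeta(a)$ be the least $\zeta\in[0,1]$ for which

$$
G_0\le G_1\quad\text{on }[0,1].\tag{3.2}
$$

It exists because (3.2) is a closed condition that holds at $\zeta=1$.

**Theorem 3.1.** *For the benchmark, with $\sigma>0$ and $b>\rho>0$,*

$$
\varepsilon^*=\frac{\sigma^2}{2(b-\rho)}\big(1+\zeta(a)^2\big).\tag{3.3}
$$

*Moreover, $\zeta(a)=0$ if and only if $b\ge3\rho$, and $1-\sqrt a<\zeta(a)<1$ for every $a>0$.*

The proof uses three lemmas. In them we measure time in units of $\sigma/\rho$ and position in units of $\sigma^2/\rho$. Then $\sigma=\rho=1$ and $b=1+a$. The errors satisfy $\dot e=z$ and $dz=u\,dt-d\hat u$.

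Define the *reserve* of the abstract input by

$$
q(t)=\inf_{\tau\le t}\big\{1+(t-\tau)-|d\hat u|([\tau,t])\big\}.
$$

The reserve starts at $1$. It is replenished at unit rate, is capped at $1$, and is reduced by the variation of $\hat u$. An input is admissible exactly when $q\ge0$ at all times. We call $(e,z,q)$ the *state*.

Set $\varepsilon_\zeta=(1+\zeta^2)/(2a)$ and $r(q)=p(q)+q$. By (3.1), $rr'=-ap$. Hence $p$ and $r$ are both decreasing, and

$$
r^2=2a(\varepsilon_\zeta+G_1),\qquad \varepsilon_\zeta=\frac\zeta a+\frac{\beta^2}{2a}.\tag{3.4}
$$

The $\theta$-derivative of $\beta\theta-L(q,\theta)$ is $\beta-a\theta-(q-\theta)_+$. It has slope $1-a$ on $[0,q]$ and slope $-a$ afterwards. This gives $G_0$ explicitly.

| Piece | Range | Maximizer $\theta_q$ | $G_0(q)$ |
|---|---|---|---|
| I | $q\le\beta/\max\{a,\sqrt a\}$ | $\beta/a$ | $\varepsilon_\zeta-q^2/2$ |
| II (only if $a>1$) | $\beta/a\le q\le\beta$ | $\frac{\beta-q}{a-1}$ | $\frac\zeta a+\frac{(\beta-q)^2}{2(a-1)}$ |
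| III | $q\ge\beta/\min\{1,\sqrt a\}$ | $0$ | $\zeta/a$ |

In all cases $\theta_q\le\beta/a$. On the union of pieces I and II, $G_0$ is $C^1$ and

$$
G_0'(q)+q=\beta-a\theta_q.\tag{3.5}
$$

We begin with the lower bound. It uses a repeating pattern of input changes, during which the interface must always be ready for a reversal.

**Lemma 3.2.** *Every interface has precision at least $\varepsilon_{\zeta(a)}$.*

**Proof.** Let the interface have finite precision $\varepsilon$. Consider a state $(e,z,q)$ that it reaches, taken before any jump at the current time.

For $\theta\ge0$ and $0\le q'\le\min\{1,q+\theta\}$, define the *move* $(q',\theta)$ as follows. The input $\hat u$ drops at once by $q-(q'-\theta)_+$. It then decreases at unit rate for a time $(\theta-q')_+$, and stays constant until a total time $\theta$ has elapsed.

At time $t$ into the move, the reserve is $(q'-\theta+t)_+$, so the move is admissible. The sum $z+q$ is unchanged by the drop, and afterwards has derivative $u+1\ge-a$. Integrating $z$ shows that the error at the end of the move is at least

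$$
e+(z+q)\theta-L(q',\theta).\tag{3.6}
$$

By causality, the state does not depend on which continuation is chosen. Taking $q'=0$, for the move and for its mirror image, gives

$$
\pm(e+z\theta)+q\theta-\tfrac a2\theta^2\le\varepsilon\qquad\text{for all }\theta\ge0.\tag{3.7}
$$

At the initial state $(0,0,1)$, the choice $\theta=1/a$ gives $\varepsilon\ge\varepsilon_0$. It remains to prove that $\varepsilon\ge\varepsilon_\zeta$ for every $0\le\zeta<\zeta(a)$.

For such a $\zeta$, condition (3.2) fails. By continuity, there is $\bar q<1$ with $G_0(\bar q)>G_1(\bar q)$. Let the input repeat the following cycle: make the move $(\bar q,\theta_{\bar q})$, then stay constant for a time $1-\bar q$. Each cycle starts and ends with reserve $1$.

During the second part of a cycle, use $q\in[\bar q,1]$ as the time variable, and put

$$
\eta=\varepsilon_\zeta-\varepsilon,\qquad D(q)=e-G_1(q)-\eta .
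$$

Then $D'=z+p$. Apply (3.7) with the minus sign and $\theta=r/a$. By (3.4), the result is

$$
D+\frac raD'\ge0.\tag{3.8}
$$

Hence $D(1)\ge cD(\bar q)$, where $c=\exp(-\int_{\bar q}^1a/r)<1$.

Now let $0\le\theta\le\beta/a$. Since $\theta\le r(1)/a$, inequality (3.8) gives

$$
D(1)+\theta D'(1)\ge\Big(1-\frac{a\theta}{r(1)}\Big)D(1)\ge\min\{0,D(1)\}.
$$

At the end of the cycle we therefore have

$$
e+(z+1)\theta\ \ge\ \frac\zeta a+\beta\theta+\eta+\min\{0,D(1)\}.\tag{3.9}
$$

Take $\theta=\theta_{\bar q}$ in (3.9), and use (3.6) together with $G_0(\bar q)>G_1(\bar q)$. The function $D$ of the next cycle then satisfies

$$
D_{\rm next}(\bar q)\ge\min\{0,D(1)\}\ge c\min\{0,D(\bar q)\}.
$$

Thus $\min\{0,D(1)\}$ tends to zero along the cycles.

Finally, take $\theta=\beta/a$ in (3.9), and apply (3.7) with the plus sign. In the limit, (3.4) gives $\varepsilon\ge\varepsilon_\zeta+\eta=2\varepsilon_\zeta-\varepsilon$. Hence $\varepsilon\ge\varepsilon_\zeta$. ∎

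From now on $\zeta=\zeta(a)$. The next lemma joins $G_0$ and $G_1$ into a function $G$. The optimal interface will maintain $|e|\le G(q)$.

**Lemma 3.3.** *We have $\zeta=0$ if and only if $a\ge2$, and always $1-\sqrt a<\zeta<1$. There is $q_*\in(0,1]$, with $[0,q_*]$ contained in pieces I and II, such that the function*

$$
G=G_0\ \text{ on }[0,q_*],\qquad G=G_1\ \text{ on }[q_*,1]
$$

*has the following properties.*

*(i) It is $C^1$, piecewise $C^2$, nonincreasing, and positive on $[0,1)$.*

*(ii) $G\ge G_0$, $G(0)=\varepsilon_\zeta$, $G(1)=\zeta/a$ and $G'(1)=-\zeta$.*

*(iii) $|G''|\le b$ and $(q-G')^2\le2a(\varepsilon_\zeta+G)$.*

**Proof.** *Case $a\ge2$.* For the parameter value $0$, we have $G_0(1)=G_1(1)=0$ and

$$
-G_0'=\min\Big\{q,\frac{1-q}{a-1}\Big\}\le1-q\le p .
$$

So (3.2) holds, and $\zeta=0$. Take $q_*=1$. Properties (i) and (ii) follow from the table. For (iii), note that $|G''|\le1$ and $(q-G')^2\le1=2a\varepsilon_0$.

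*Case $a<2$.* For the parameter value $0$ and $q$ near $1$, the choice $\theta=1-q$ gives $G_0(q)\ge\frac{3-a}2(1-q)^2$. On the other hand, $G_1(q)=(\frac12+o(1))(1-q)^2$. So (3.2) fails for that value, and $\zeta>0$.

Next, we claim that $\beta<\min\{1,\sqrt a\}$. Only $a<1$ needs an argument. If $\beta\ge\sqrt a$, then $G_0(q)-\zeta/a\ge(1-q^2)/2$. Condition (3.2) near $q=1$ then forces $\zeta=p(1)\ge1$. This gives $\beta=0$, a contradiction.

Consequently, piece III contains a fixed neighbourhood of $q=1$ for all parameter values near $\zeta$. On that neighbourhood (3.2) is automatic. If $G_0<G_1$ held on all of $[0,1)$, then by compactness (3.2) would hold for a slightly smaller parameter. Hence $G_0(q_*)=G_1(q_*)$ for some $q_*<1$.

The common value exceeds $\zeta/a$. So $q_*$ is not in piece III, and in particular $\beta>0$. Also $q_*\ne0$, since $(G_1-G_0)'(0)=-p(0)<0$. Thus $q_*$ is an interior minimum of $G_1-G_0$, and the two derivatives agree there. This proves (i) and (ii).

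On $[q_*,1]$, property (iii) follows from (3.1) and (3.4). On $[0,q_*]$, put $m=-G_0'\ge0$ and $\phi=(q+m)^2-2a(\varepsilon_\zeta+G_0)$. Then $\phi(q_*)=0$ and

$$
\phi'=2(q+m)\Big(1+\frac{am}{q+m}-G_0''\Big).
$$

It suffices to show that the last factor is nonnegative on $(0,q_*)$. That gives both $\phi\le0$ and $-1\le G_0''\le b$.

On piece I, this is clear from $G_0''=-1$. Suppose that $q_*$ lies in the interior of piece II. At $q_*$ the factor equals $(G_1-G_0)''(q_*)$, which is nonnegative. Along piece II, $G_0''$ is constant and $m/(q+m)$ is decreasing. So the factor is also nonnegative to the left of $q_*$. ∎

We now construct the interface. Let $\chi=G(q)z-G'(q)e$, and set

$$
u=\begin{cases}
-b\operatorname{sign}\chi,&\chi\ne0,\\
e\,G''(q)/G(q),&\chi=0,\ q<1,\\
a^2e,&\chi=0,\ q=1.
\end{cases}\tag{3.10}
$$

This is a sliding-mode law whose switching line is scheduled by the reserve.

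**Lemma 3.4.** *Let $\hat u$ be admissible and piecewise constant, with finitely many jumps in each bounded interval. Then (3.10) keeps $|u|\le b$ and $|e|\le G(q)\le\varepsilon_\zeta$.*

**Proof.** Let $\mathcal K_+$ be the set of states $(e,z,q)$ such that

$$
e+(z+q)\theta-L(q',\theta)\le G(q')\quad\text{whenever }\theta\ge0,\ \ 0\le q'\le\min\{1,q+\theta\}.\tag{3.11}
$$

Let $\mathcal K_-$ be its image under $(e,z,q)\mapsto(-e,-z,q)$, and let $\mathcal K=\mathcal K_+\cap\mathcal K_-$. These sets are closed, and their sections at fixed $q$ are convex. Taking $\theta=0$ and $q'=q$ shows that $|e|\le G(q)$ on $\mathcal K$. We prove that the state stays in $\mathcal K$.

*Step 1: operations that preserve $\mathcal K_+$.* Suppose that $(e,z,q)\in\mathcal K_+$, that $t\ge0$, and that the state $(e_1,z_1,q_1)$ satisfies

$$
q_1\le q+t,\qquad e_1\le e+(z+q)t-L(q_1,t),\qquad z_1+q_1\le z+q-at.\tag{3.12}
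$$

Then $(e_1,z_1,q_1)\in\mathcal K_+$. Indeed, if $q'\le q_1+\theta$, then $(q_1-\tau)_+\ge(q'-\theta-\tau)_+$, and so

$$
L(q_1,t)+at\theta+L(q',\theta)\ge L(q',t+\theta).
$$

Thus (3.11) for the new state and the pair $(q',\theta)$ follows from (3.11) for the old state and the pair $(q',t+\theta)$.

With $t=0$, this shows that $\mathcal K_+$ is preserved by admissible jumps of $\hat u$ and by lowering $z$. It is also preserved when $\hat u$ is constant and $u=-b$ for a time $t$. In that case $z+q$ decreases at rate at least $a$, and the reserve at time $\tau$ is at least $(q_1-t+\tau)_+$, so (3.12) holds.

*Step 2: the state $X(q)=(G(q),G'(q),q)$ lies in $\mathcal K_+$.* For $X(1)=(\zeta/a,-\zeta,1)$, this is the inequality $G_0\le G$. For $q\le q_*$, it follows from (3.5) and Step 1, starting at $X(1)$ with $t=\theta_q$.

For $q_*<q<1$, fix a pair $(q',\theta)$ as in (3.11). Put $x_0=\max\{q_*,q'-\theta\}$, so that $x_0\le q$. On $[x_0,1]$, consider

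$$
\psi(x)=G_1(x)+(x-p(x))\theta-L(q',\theta),\qquad \psi'=p\Big[\theta\Big(\frac2p+\frac ar\Big)-1\Big].
$$

The bracket is nondecreasing, so $\psi$ is largest at an endpoint. The inequality $\psi\le G(q')$ is already known at $x=1$, and at $x_0$ if $x_0=q_*$. If instead $x_0=q'-\theta$, then $G''\ge-b$ gives

$$
\psi(x_0)=G(x_0)+G'(x_0)\theta-\tfrac b2\theta^2\le G(q').
$$

Hence $\psi(q)\le G(q')$, as required.

*Step 3: $X(q)$ lies in $\mathcal K_-$.* Put $R=\sqrt{2a(\varepsilon_\zeta+G(q))}$, so that $R\ge1\ge\beta$. By Lemma 3.3(iii),

$$
-G(q)+(q-G'(q))\theta-L(q',\theta)\le\varepsilon_\zeta-\frac{(R-a\theta)^2}{2a}-\int_0^\theta(q'-\tau)_+\,d\tau .
$$

Let $\tilde\theta=(\theta-(R-\beta)/a)_+$. Then $\tilde\theta\le\theta$ and $|\beta-a\tilde\theta|\le|R-a\theta|$. By (3.4), the right side is therefore at most

$$
\frac\zeta a+\beta\tilde\theta-L(q',\tilde\theta)\le G_0(q')\le G(q').
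$$

By Steps 2 and 3, symmetry and convexity, $\mathcal K$ contains every segment

$$
\Lambda(q)=\{(\lambda G(q),\lambda G'(q),q):|\lambda|\le1\}.
$$

In particular, it contains the initial state $(0,0,1)$.

*Step 4: invariance.* Jumps preserve $\mathcal K$ by Step 1 and symmetry. Consider an interval without jumps that starts in $\mathcal K$.

Suppose first that $\chi=0$. If $G(q)>0$, the state lies on $\Lambda(q)$. If $G(q)=0$, then $\zeta=0$, $q=1$ and $e=0$. Condition (3.11) and its mirror image, with $(q',\theta)=(0,1/a)$, then force $z=0$. So the state lies on $\Lambda(q)$ in this case too.

While $q<1$, the input $u=\lambda G''(q)$ keeps the state on $\Lambda(q)$ with $\lambda$ constant. On $\Lambda(1)$ we have $z=-ae$. The input $u=a^2e$ preserves this relation and makes $|e|$ decay, and $|u|\le a\zeta$. In both regimes $|u|\le b$.

Suppose next that $\chi>0$. Then $u=-b$ until $\chi$ vanishes, and $G(q)>0$ until that time. By Step 1 the state stays in $\mathcal K_+$, so $e\le G(q)$. The bound $e\ge-G(q)$ also persists:

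- While $q<1$, the ratio $e/G(q)$ has derivative $\chi/G^2>0$.
- While $q=1$, we have $\dot e>-ae$.

Hence the state is obtained from a point of $\Lambda(q)$ by raising $z$, and so it lies in $\mathcal K_-$ as well. If $\chi$ reaches zero, the state is still in $\mathcal K$ by closedness, and the first case applies. The case $\chi<0$ is symmetric. ∎

**Proof of Theorem 3.1.** Return to the original units. Lemma 3.2 gives the lower bound, and Lemma 3.3 gives the claims about $\zeta(a)$. Lemma 3.4 gives the upper bound for piecewise constant inputs. We extend it to all inputs by sampling.

For $\hat u\in\mathcal U(\sigma,\rho)$, let $\hat u_h(t)=\hat u(h\lfloor t/h\rfloor)$. This signal is piecewise constant and belongs to $\mathcal U(\sigma+\rho h,\rho)$. Moreover,

$$
\int_{t-2}^t|\hat u-\hat u_h|\le h\,|d\hat u|([t-2-h,t])=O(h),
$$

uniformly in $t$ and $\hat u$. Put $d(t)=\int_0^t(\hat u-\hat u_h)$, and obtain $y_0$ from $d$ by averaging twice over the preceding unit of time. Then $y_0-d=O(h)$, and

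$$
\ddot y_0(t)=d(t)-2d(t-1)+d(t-2)=O(h).
$$

Let $y_1$ and $y_2$ be the outputs that Lemma 3.4 provides for $\hat u_h$, with actuator bounds $b$ and $(b+\rho)/2$ respectively. For $\gamma\in(0,1)$, set

$$
y=(1-\gamma)y_1+\gamma y_2+y_0 .
$$

This signal depends causally on $\hat u$, and $|\ddot y|\le b-\gamma\Delta/2+O(h)\le b$ for small $h$. Its error bound tends to (3.3) as $h\to0$ and then $\gamma\to0$. ∎

**Remark 3.5.** If $b\le2\rho$, then $q_*$ lies in piece I. So $p(q_*)=q_*$, and (3.4) gives $q_*^2=2(1+\zeta^2)/(4+a)$. Integrating (3.1) in the variable $x=p/q$ then yields

$$
\ln\frac{4+a}{2(1+\zeta^2)}=2\int_\zeta^1\frac{(1+x)\,dx}{(1+x)^2+ax}.
$$

Numerically, $1+\zeta^2\approx1.03$ at $\rho=0.5b$, and $1+\zeta^2\approx1.46$ at $\rho=0.9b$.

## 4. Limits of linear interfaces for continuous-time linear systems

We now return to (2.1), under the following assumption.

**Assumption 4.1.** The realization $(\hat A,\hat B,\hat C)$ is minimal. Every pole of $H$ lies in the open left half-plane or at the origin. For some integer $k\ge0$, the function $s^kH(s)$ has a finite nonzero limit as $s\to0$.

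**Theorem 4.2.** *Under Assumption 4.1, for all $\sigma>0$ and $b>\rho>0$,*

$$
\varepsilon^*\ge\frac\sigma2\Big|H\Big(\frac{2\Delta}\sigma\Big)\Big|,\qquad
\varepsilon^*_{\rm lin}\ge\frac{\sigma\rho}{8\Delta}\Big|H\Big(\frac{4\Delta^2}{\sigma(b+\rho)}\Big)\Big|.\tag{4.1}
$$

*As $b\downarrow\rho$ with $H$, $\sigma$ and $\rho$ fixed,*

$$
\varepsilon^*=\Theta(\Delta^{-k}),\qquad\varepsilon^*_{\rm lin}=\Theta(\Delta^{-2k-1}).
$$

*The first order is attained by a static interface with one saturation. The second is attained by an interface of the form (2.2).*

**Proof.** *Step 1: lower bound for all interfaces.* Consider an interface of precision $\varepsilon$, and take $\hat u(t)=\sigma+\rho t$ for $t\ge0$. Then $z(t)\le-\sigma+\Delta t$. At $s=2\Delta/\sigma$, this gives $\mathcal Lz(s)\le-\sigma/(2s)$. Since $|H(s)\mathcal Lz(s)|=|\mathcal Le(s)|\le\varepsilon/s$, the first bound follows.

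*Step 2: reduction to a step response.* Consider a linear interface of finite precision $\varepsilon$. We remove time variation by averaging over delays, an idea used by Shamma and Dahleh (1991).

Let $g_\tau(t)$ be the value of $v$ at time $\tau+t$ in response to a unit step at time $\tau\ge0$. By linearity and causality, $g_\tau$ is $(b/\sigma)$-Lipschitz and vanishes for $t\le0$. The bounded functions on an abelian semigroup admit a translation-invariant mean (Day, 1957). Let $g(t)$ be such a mean of $\tau\mapsto g_\tau(t)$, and let $E$ be the response of $H$ to $g-\mathbf 1_{[0,\infty)}$.

Take a finite staircase $\sum_jc_j\mathbf 1_{[t_j,\infty)}$ in $\mathcal U(\sigma,\rho)$. Its delay by $\tau$ is also admissible, and produces $v(\tau+t)=\sum_jc_jg_{\tau+t_j}(t-t_j)$. Taking the mean over $\tau$ shows that

$$
\sum_jc_jg(\cdot-t_j)\ \text{ is $b$-Lipschitz},\qquad\Big|\sum_jc_jE(t-t_j)\Big|\le\varepsilon.\tag{4.2}
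$$

Here the mean commutes with convolution by the impulse response of $H$, because the Riemann sums converge uniformly in $\tau$.

Let $h<\sigma/\rho$. Use steps of size $\pm\rho h$ at the times $0,h,\dots,Nh$, and one further step of size $\pm(\sigma-\rho h)$ at an arbitrary time. Every choice of signs is admissible. Apply the first part of (4.2) on $[Nh,(N+1)h]$, with all terms of the same sign. For $0\le t\le Nh$, this gives

$$
\rho h\sum_{j=0}^N|g((j+1)h)-g(jh)|+(\sigma-\rho h)\,|g(t+h)-g(t)|\le bh .
$$

The second part of (4.2) similarly gives $\rho h\sum_{j=0}^N|E(jh)|\le\varepsilon$. Letting $N\to\infty$ and then $h\to0$, we obtain

$$
\rho\|\dot g\|_1+\sigma\|\dot g\|_\infty\le b,\qquad\rho\|E\|_1\le\varepsilon.\tag{4.3}
$$

*Step 3: lower bound for linear interfaces.* For $s>0$ we have $\mathcal LE(s)=H(s)(\mathcal L\dot g(s)-1)/s$. Hence

$$
|H(s)|\,|1-\mathcal L\dot g(s)|\le\varepsilon s/\rho.\tag{4.4}
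$$

Letting $s\to0$ gives $\int\dot g=1$. Put $\ell=\|\dot g\|_\infty$ and $\nu=\int(-\dot g)_+$. Then $\|\dot g\|_1=1+2\nu$, and the first inequality in (4.3) becomes

$$
2\rho\nu+\sigma\ell\le\Delta.\tag{4.5}
$$

The positive part of $\dot g$ has mass $1+\nu$ and height at most $\ell$. Using $(1-\exp(-x))/x\le1/(1+x/2)$ for $x>0$, we get

$$
\mathcal L\dot g(s)\le\ell\int_0^{(1+\nu)/\ell}\exp(-st)\,dt\le\Big(\frac1{1+\nu}+\frac s{2\ell}\Big)^{-1}.
$$

Take $s=4\Delta^2/(\sigma(b+\rho))$. By (4.5), the two terms in parentheses are at least $2\rho/(b+\rho)$ and $2\Delta/(b+\rho)$. So $1-\mathcal L\dot g(s)\ge\Delta/(2b)$. Substituting in (4.4) gives

$$
\varepsilon\ge\frac{\sigma\rho(b+\rho)}{8b\Delta}|H(s)|,
$$

which implies the second bound in (4.1). Since $|H(s)|=\Theta(s^{-k})$ near the origin, (4.1) gives both lower orders.

*Step 4: upper bounds.* We combine a slow linear term with a fast one, in the manner of low-and-high gain designs (Saberi et al., 1996).

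Let $z_0=z$ and $z_j=\int_0^tz_{j-1}$ for $1\le j\le k$. By minimality and partial fractions, these signals are linear functions of $[\xi-\hat x;\ v-\hat u]$. Also $\|e\|_\infty\le C\sum_{j=0}^k\|z_j\|_\infty$, where $C$ depends only on $H$.

For $\lambda>0$ and a function $\varphi$ chosen below, put

$$
w=\sum_{j=0}^k\binom kj\lambda^jz_j,\qquad f=\sum_{j=1}^k\binom kj\lambda^jz_{j-1},\qquad u=-f-\varphi(w).
$$

Then $dw=-\varphi(w)\,dt-d\hat u$, whatever the value of $\lambda$.

Suppose that $|w|\le W$. The transfer function from $w$ to $z_j$ is $s^{k-j}/(s+\lambda)^k$. Therefore $|z_j|\le2^{k-j}\lambda^{-j}W$ and $|f|\le2\cdot3^k\lambda W$. The choice $\lambda=\Delta/(4\cdot3^kW)$ gives $|f|\le\Delta/2$ and, whenever $\Delta\le W$,

$$
\|e\|_\infty=O(W^{k+1}\Delta^{-k}).\tag{4.6}
$$

For the linear interface, take $\varphi(w)=\Delta w/(2\sigma)$. By (2.3), we may take $W=\sigma+2\sigma\rho/\Delta$. Then $|\varphi(w)|\le\rho+\Delta/2$, so $|u|\le b$. The bound (4.6) is $O(\Delta^{-2k-1})$.

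For the saturated interface, take $\varphi(w)=\rho\operatorname{sat}(w/\sigma)$. During an excursion above $\sigma$ that begins at time $t_0$,

$$
w(t)\le\sigma+|d\hat u|([t_0,t])-\rho(t-t_0)\le2\sigma .
$$

Excursions below $-\sigma$ are symmetric, so we may take $W=2\sigma$. Again $|u|\le b$, and (4.6) is $O(\Delta^{-k})$. ∎

For the benchmark, the same constraints give the leading constant.

**Corollary 4.3.** *For $H(s)=1/s$, $\sigma>0$ and $b>\rho>0$,*

$$
\frac{27}{16}\,\frac{\sigma^2\rho^2}{\Delta^3}\ \le\ \varepsilon^*_{\rm lin}\ \le\ \frac{27}{16}\,\frac{\sigma^2(\rho+\frac43\Delta)^2}{\Delta^3}.
$$

*Hence $\varepsilon^*_{\rm lin}/\varepsilon^*\ge\frac{27}{16}(\rho/\Delta)^2$, with asymptotic equality as $b\downarrow\rho$.*

**Proof.** In the notation of the preceding proof, $-E(t)=\int_0^t(1-g)$. Since $g(t)\le\ell t$, we have $-E(1/\ell)\ge1/(2\ell)$. Since $g\le1+\nu$, the function $-E$ decreases at rate at most $\nu$. Thus $\nu>0$ and $\|E\|_1\ge1/(8\ell^2\nu)$.

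By (4.5) and the inequality of arithmetic and geometric means,

$$
(\sigma\ell/2)^2(2\rho\nu)\le(\Delta/3)^3 .
$$

The lower bound now follows from $\varepsilon\ge\rho\|E\|_1$.

For the upper bound, let $v_1$ be the average of $\hat u$ over the preceding $T_1=3\sigma/(2\Delta)$ units of time. Then

$$
|\dot v_1|\le\rho+\tfrac23\Delta,\qquad|\hat u-v_1|\le W:=\sigma+\tfrac12\rho T_1 .
$$

Let $v_2$ be the average of $\hat u-v_1$ over the preceding $T_2=6W/\Delta$ units of time. Then $|\dot v_2|\le2W/T_2=\Delta/3$. So $v=v_1+v_2$ is a linear interface, and

$$
|e(t)|=\Big|\int_0^{T_2}\Big(1-\frac\tau{T_2}\Big)(\hat u-v_1)(t-\tau)\,d\tau\Big|\le\frac{WT_2}2=\frac{3W^2}\Delta .
$$

This is the stated upper bound. For the last claim, Theorem 3.1 gives $\varepsilon^*<\sigma^2/\Delta$, with asymptotic equality as $b\downarrow\rho$. ∎

**Remark 4.4.** The gap requires both features of the input class. With no jump allowance, the linear interface $v=\hat u$ is exact. Once jumps are allowed, (4.5) shows that a linear interface must react slowly, because a jump may arrive during a ramp that already uses most of the actuator. It must then also lag behind the ramp itself. The saturated interface avoids this conflict.

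## 5. Case study

We return to the data of Example 1, with $b=0.569$ and target precision $0.5$. Huang et al. use the slew bound $0.0486$. By (2.3), their simulation function certifies the class $\mathcal U(\sigma,\rho)$ whenever $2.0558(\sigma+4\rho)\le0.5$. At $\rho=0.0486$, this permits $\sigma\approx0.0488$.

First fix $\rho=0.0486$. Since $b\ge3\rho$, Theorem 3.1 shows that the supremum of the tolerable jump allowances is

$$
\sigma=\sqrt{2\cdot0.5\cdot(0.569-0.0486)}\approx0.721 .
$$

The certified allowance can thus be increased almost fifteenfold, and no causal interface can increase it further.

Next fix $\sigma=0.0488$. By Corollary 4.3, no linear interface has precision $0.5$ once $\rho\ge0.452$. By Theorem 3.1, a nonlinear interface still achieves it at $\rho=0.564$, which is above $99\%$ of the actuator bound. At that rate,

$$
\varepsilon^*<0.48,\qquad\varepsilon^*_{\rm lin}>10^4 .
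$$

## 6. Conclusion

For scalar abstract inputs with a variation budget and no amplitude bound, we determined the optimal causal precision of the double integrator benchmark. Repeated jumps begin to matter exactly when the actuator bound falls below three times the sustained variation rate. Under Assumption 4.1, the best linear interfaces lose a factor of order $(b-\rho)^{-k-1}$ as $b\downarrow\rho$, and one saturation recovers the optimal order. Exact values for higher-order systems, vector inputs, and inputs with an additional amplitude bound are not determined here.
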